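# Reachability in Cooperating Systems with Monotone Architectural Constraints is Fixed-Parameter Tractable or W[1]-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in cooperating systems is PSPACE-complete even if the subsystems form a line or a star. We determine which constraints on the glue code do avoid state space explosion. We allow arbitrary finite local behaviors, multiway interactions and shared ports, and we consider any recursively enumerable class of interaction models that is closed under submodels. If five patterns (buses, fans, lines, bundles and meshes) have bounded size in the class, reachability is fixed-parameter tractable in the size of the interaction model. It is then even polynomial if the class has bounded treewidth. In every other case it is W[1]-hard. For the tree-like classes among these, and for all recursively enumerable classes without shared ports, we also separate the cases in NP from the XNL-hard ones.

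## 1 Introduction

A cooperating system consists of finite-state components and of glue code that says which of their ports act together. Exploring a system with $n$ components of size $N$ may take time $N^n$, and reachability is PSPACE-complete [2]. Majster-Cederbaum and Semmelrock [1] asked whether restrictions on the glue code lead to polynomial subclasses. They showed that two natural candidates, linear and star-like communication structures, do not.

The graph that records which components communicate is too coarse to settle their question. Consider any number of clients with arbitrary behavior, each with two ports. Our results give the following.

- If the two ports connect to the two ports of one server, reachability is PSPACE-complete. If they connect to two servers with one port each, it is polynomial.
- If the clients are joined into a line, with one interaction per link, reachability is NP-complete. If the line is closed into a cycle, it is PSPACE-complete.

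We therefore classify whole interaction models, including their ports. Following [3], we say that state space explosion is avoided if reachability can be decided in time $f(|IM|)\cdot N^{O(1)}$, where $IM$ is the interaction model and $N$ is the input size. A class is *monotone* if it is closed under deleting components, deleting interactions, and removing a port from an interaction. Our main result (Theorems 1 and 2) is a dichotomy.

> Let $\mathcal C$ be a recursively enumerable monotone class of interaction models. If the buses, fans, lines, bundles and meshes in $\mathcal C$ have bounded size, then reachability on $\mathcal C$ is fixed-parameter tractable. It is polynomial if, in addition, the interaction graphs of $\mathcal C$ have bounded treewidth. If one of the five patterns has unbounded size, then reachability on $\mathcal C$ is W[1]-hard.

Lines generalize the linear systems of [1], and fans and bundles are two kinds of star. Large buses and meshes do not occur in tree-like systems. So, unless FPT = W[1], lines and stars are exactly the obstacles to polynomial time for tree-like classes of this kind.

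The proof splits a model into *blocks*. Components of a block are linked by rings, on which they can transmit data through the order of their interactions, even when ports are shared. Between blocks only the numbers of interactions matter.

Section 2 fixes the terminology and Section 3 constructs the blocks. Sections 4 and 5 prove the two halves of the dichotomy. Section 6 treats membership in NP, and Section 7 discusses related work and open cases.

## 2 Interaction Systems

We use the formalism of Gössler and Sifakis [4] in the version of [1].

**Definition 1.** An **interaction model** $IM=(K,\{A_i\}_{i\in K},Int)$ has a finite set $K$ of components, disjoint finite sets $A_i$ of ports, and a set $Int$ of interactions. An interaction is a nonempty set of ports with at most one port per component. Every port belongs to some interaction.

An **interaction system** adds, for each $i$, a finite transition system over $A_i$ with an initial state. When an interaction is performed, each component with a port in it takes a transition with that label, and the others stay put. The **reachability problem** asks whether a given global state $(q_i)_{i\in K}$ can be reached.

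For $w\in Int^*$ let $w|_i$ be the sequence of ports of $i$ in $w$. Component $i$ **accepts** a word if the word labels a path from its initial state to $q_i$. Thus the target is reachable iff there is a $w$ such that every $i$ accepts $w|_i$. Any finite automaton that rejects the empty word can be turned into a component by adding one state.

We write $\mathrm{Reach}(\mathcal C)$ for the problem on systems whose model is promised to lie in $\mathcal C$. The input size is $N$, and the parameter is the size $|IM|$ of the model.

**Definition 2.** The **incidence graph** $H$ of $IM$ joins a component $i$ to an interaction $\alpha$ if $i$ has a port in $\alpha$. This port is the label of the edge. A path or cycle of $H$ is **proper** if any two consecutive edges have different labels. The **interaction graph** joins two components if they share an interaction. The **footprint** of $\alpha$ on $X\subseteq K$ is the set of ports of $\alpha$ that belong to components in $X$.

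A **submodel** is obtained by passing to a subgraph of $H$ and dropping empty interactions and unused ports. A class is **monotone** if it is closed under submodels. A model is **tree-like** if its interaction graph is a forest, and **exclusive** if no port lies in two interactions.

Shared ports make it necessary to generalize proper paths.

**Definition 3.** We define **elements**, each with two ports as **terminals**, together with chains and rings.

a) A component with two different ports of it as terminals is an element.

b) Let $E_1,\dots,E_m$ be elements without common components, and name the terminals of $E_j$, in either order, $a_j$ and $b_j$. If $b_j,a_{j+1}\in\alpha_j$ for $j<m$, then $E_1\alpha_1E_2\cdots\alpha_{m-1}E_m$ is a **chain** from $a_1$ to $b_m$. If also $m\ge2$ and $b_m,a_1\in\alpha_m$, then $E_1\alpha_1\cdots E_m\alpha_m$ is a **ring**, read cyclically.

c) A ring with terminals $a_j,a_l$, where $j\ne l$, is an element, called a **knot**.

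If $L$ is a chain from a port of $\alpha$ to a port of $\beta$, then $\alpha L\beta$ is a **route** from $\alpha$ to $\beta$. Each of these objects is **simple** if no interaction occurs in it twice, counting occurrences at all depths.

The elements and interactions listed at the top level of an object are its **items**. Each occurrence of an interaction is **attached** to the ports named in the definition. The corresponding edges of $H$ are the **edges** of the object. A simple object **spans** the submodel formed by its edges.

**Example 1.** Two components with the interactions $\{b_1,a_2\}$ and $\{b_2,a_1\}$ form a ring, and with terminals $a_1,a_2$ they form a knot. No proper path enters this knot at $a_1$ and leaves it at $a_2$. Nevertheless, by Lemma 6 it can act as a single component with these two ports.

**Definition 4.** The **patterns of size $k$** are the following.

1. A **bus** is an interaction with at least $k$ ports.
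2. A **fan** consists of $k$ different ports of one component, $k$ interactions containing these ports, and $k$ different further components, the $j$th of which takes part in the $j$th interaction.
3. A **line** is a simple route with at least $k$ components.
4. A **bundle** consists of a simple chain from a port $p$ to a port $q$, and $k$ simple routes, each from an interaction containing $q$ to an interaction containing $p$. No two of these $k+1$ objects share a component or an interaction.
5. A **mesh** is a submodel whose incidence graph is a subdivided $k\times k$ wall (hexagonal grid) with additional pendant components. Every *branch*, that is, every path of degree-two vertices of the wall between two degree-three vertices, contains two probes with a component strictly between them. A **probe** is an inner vertex of the branch that is either a component whose two edges have different labels, or an interaction with a pendant component.

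**Example 2.** The communication pipeline of [1] contains long lines. Its client/server model, in which all clients use the same two server ports, contains large bundles. A star whose center has a separate port for each leaf is a fan.

The model with two one-port servers from the introduction contains no large pattern. Neither does a tree of bounded depth and arbitrary degree with binary interactions, in which each component has one port for its parent and one for all its children.

## 3 Decomposition of Interaction Models into Blocks

We partition the components by repeatedly merging along rings. The first two lemmas remove repeated interactions.

**Lemma 1.**

a) Let $a$ be an end port of a chain $L$, and let $\delta$ be an occurrence of an interaction in $L$. There is a chain from $a$ to a port to which $\delta$ is attached that uses only components and other occurrences of $L$.

b) Every route $\rho$ from $\alpha$ to $\beta\ne\alpha$ can be turned into a simple route from $\alpha$ to $\beta$ that uses only edges of $\rho$. If $\rho$ is not simple, the number of occurrences drops.

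*Proof.* a) Follow $L$ from $a$. If $\delta$ is an item, stop in front of it. Otherwise we arrive at a terminal $a_j$ of a knot that contains $\delta$. Continue along its ring $E_j\alpha_j\cdots E_{j-1}\alpha_{j-1}$ and use induction on the depth of $\delta$.

b) Let $\delta$ occur twice. Consider the innermost ring that contains both occurrences, or $\rho$ itself if there is none. The occurrences lie in different items of it.

If it is $\rho$, use a) to go from $\alpha$ to the first occurrence and backwards from $\beta$ to the second. Join the two pieces at $\delta$. At most one piece is empty, since $\alpha\neq\beta$.

Otherwise it is the ring of a knot with terminals $a,a'$. Cut the ring into two arcs in front of the elements carrying $a$ and $a'$. If both occurrences lie in one arc, shorten that arc in the same way. It keeps its first port and its last interaction, so we still have a knot with terminals $a,a'$. If they lie in different arcs, go from $a$ to one occurrence and from $a'$ to the other. Join the pieces at $\delta$, and replace the knot by the resulting chain from $a$ to $a'$.

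Each step lowers the number of occurrences, so the process ends with a simple route. ∎

Given a partition of $K$, a route *lies in* a part if all its components do. A **tour** is a cyclic sequence of at least two routes that lie in pairwise different parts, where each route has two different ends and begins where the previous one ends. Identifying the common ends of a tour gives a ring.

**Lemma 2.**

a) If there is no tour, then simple routes in pairwise different parts, each beginning where the previous one ends, concatenate to a simple route.

b) If there is a tour, then there is one whose ring is simple.

*Proof.* Let $\rho_1,\dots,\rho_m$ be simple routes in different parts, with $\rho_j$ leading from $\alpha_{j-1}$ to $\alpha_j$. Suppose that $\delta$ occurs twice in their concatenation. The first occurrence lies in some $\rho_i$ and is not its last item. The second lies in some $\rho_j$ and is not its first item. Since the routes are simple, $i<j$, $\delta\ne\alpha_i$ and $\delta\ne\alpha_{j-1}$.

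Lemma 1a gives a route from $\delta$ to $\alpha_i$ inside $\rho_i$, and one from $\alpha_{j-1}$ to $\delta$ inside $\rho_j$. Together with $\rho_{i+1},\dots,\rho_{j-1}$ they form a tour. This proves a).

For b), take a tour with the fewest occurrences. Its routes are simple by Lemma 1b. If its ring were not simple, the same construction would give a smaller tour. ∎

Start with the partition into singletons. As long as a tour exists, choose one whose ring is simple and merge the parts it visits. We call the chosen rings **generating** and the final parts **blocks**.

The **quotient** is the model whose components are the blocks and whose ports are the nonempty footprints on blocks. Each interaction is represented by its footprints. If every block is given the product behavior of its members, reachability is unchanged.

**Lemma 3.**

a) Any two different ports $p,q$ of components in a block are joined by a chain in that block that uses only edges of generating rings.

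b) The quotient has no proper cycle.

c) If the quotient has a proper path $\alpha_0,R_1,\alpha_1,\dots,R_m,\alpha_m$, then $IM$ contains a line of size $m$.

*Proof.* a) We use induction on the merging steps. For a singleton the chain is one element. Let $R_1,\dots,R_m$ be merged along a tour that crosses $R_j$ by a chain from $a_j$ to $b_j$. Let $p$ belong to $R_i$ and $q$ to $R_j$, with $i\ne j$.

If $p\ne b_i$ and $q\ne a_j$, go from $p$ to $b_i$ inside $R_i$, follow the tour to $a_j$, and go to $q$ inside $R_j$. If $p\ne a_i$ and $q\ne b_j$, go round the other way. In the remaining case $(p,q)$ is $(a_i,a_j)$ or $(b_i,b_j)$. Then the ring of the tour, read forwards or backwards, is a knot with terminals $p,q$.

b), c) If $\alpha$ and $\beta$ have different nonempty footprints on a block, we can pick different ports $p\in\alpha$ and $q\in\beta$ in it. By a) and Lemma 1b, a simple route from $\alpha$ to $\beta$ lies in the block. Hence a proper cycle would give a tour, and a proper path gives a line by Lemma 2a. ∎

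From now on, *bounded* means bounded by a function of $k$.

**Lemma 4.** Let $IM$ contain no bus, fan, line or bundle of size $k$. Then simple rings have bounded size. For each block $R$, the graph $H_R$ formed by the edges of its generating rings has bounded size. In particular, blocks have bounded size.

*Proof.* Let a simple ring have $c$ components. It has fewer than $2c$ interactions, since its nesting tree has $c$ leaves and no node with just one child. Deleting a top-level element with the fewest components leaves a simple route with at least $c/2$ components. So $c<2k$.

Next we show that each component $z$ lies on a bounded number of generating rings. Each generating ring through $z$ contains a component that lies on no earlier generating ring through $z$. Suppose there are very many such rings. By the sunflower lemma [5], there are many whose vertex sets pairwise intersect in the same set $Y\ni z$.

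Discard the earliest of these rings. Also discard every ring with a component outside $Y$ that takes part in an interaction of $Y$. This removes a bounded number of rings, because interactions have fewer than $k$ ports. Every remaining ring has components both inside and outside $Y$.

In each remaining ring choose an innermost ring $Z$ with this property. Every top-level element of $Z$ has all or none of its components in $Y$. Take a maximal run of elements without components in $Y$, together with the two adjacent interactions. This is a simple route that has no vertex in $Y$. The rest of $Z$ is a simple chain from a port $p$ to a port $q$, both of components in $Y$.

If many different ports occur as $p$ or as $q$, then some component of $Y$ is the center of a fan of size $k$. Otherwise $k+1$ rings have the same pair $(p,q)$. The chain of one of them and the routes of the others form a bundle of size $k$. Both cases are excluded.

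So $H_R$ has bounded degree. By Lemmas 3a and 1b, any two of its interactions are joined by a simple route within $H_R$, and this route has fewer than $k$ components. Thus $H_R$ also has bounded diameter. ∎

## 4 W[1]-hardness of Reachability in Systems with Large Patterns

The difficulty with shared ports is that a component cannot tell who its partner is. We overcome it with a conservation law. Interactions move tokens, and a leader demands so many tokens, and later so much room, that all the other components must be at known positions.

A **token network** is a model with at least two components, in which every port is declared an input or an output. Every interaction is either an **arc**, consisting of an output and an input, or an **entry**, consisting of one input. The arcs must form a strongly connected digraph on the components.

**Lemma 5.** In a token network, let each of $e_0,e_1$ be an entry or the empty word. One can construct in polynomial time a morphism $W:\{0,1\}^*\to Int^*$, with every component taking part in $W(0)$ and in $W(1)$, that has the following properties.

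a) If $w|_i=W(s_i)|_i$ for all components $i$, then all $s_i$ equal one word $s=s(1)s(2)\cdots$.

b) Suppose in addition that each component has one input and one output, that the arcs form a single directed cycle, and that $e_0,e_1$ are entries. Then the entries of both $w$ and $W(s)$ spell $e_{s(1)}e_{s(2)}\cdots$.

*Proof.* Choose a *leader* and call the other $n$ components *followers*. To move a token means to perform the arcs of a shortest path in order. For $\delta\in\{2,4\}$, the *period* $P(\delta,e)$ consists of five steps.

1. Move one token from each follower to the leader.
2. Move seven tokens to each follower, serving the followers in order of decreasing distance from the leader.
3. Move six tokens from each follower to the leader, in order of increasing distance to the leader.
4. Move $\delta$ tokens from each follower to the leader.
5. If $e$ is an entry, perform it and move the new token to the leader.

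Put $W(0)=P(2,\varepsilon)P(4,e_0)$ and $W(1)=P(4,\varepsilon)P(2,e_1)$.

When a follower completes its part of step 3, we say that it passes a *mark* of value $\delta$. Its *level* at a position of its local word is
$$1+\#\text{inputs}-\#\text{outputs}+\text{total value of the marks passed}.$$
Every period starts and ends at level 1, and the level stays between 0 and 7. By the orders chosen in steps 2 and 3, level 7 is attained at exactly one position per period, the *peak*. The mark comes after the peak.

Now let $w$ be as in a). For a prefix of $w$, let $\Phi$ be the number of its entries plus the total value of all marks passed. Then $\Phi$ never decreases. If $h$ is the leader's number of inputs minus its number of outputs, conservation of tokens gives
$$\text{sum of the levels}=n+\Phi-h.$$

Let the leader have $T$ periods, and let $\varphi_r$ be the value of $h$ after $r-1$ of them. A period $P(\delta,e)$ raises $h$ by $n\delta+|e|$. Consider the leader's $r$th period.

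- When the leader completes step 1, $h=\varphi_r+n$. Levels are nonnegative, so $\Phi\ge\varphi_r$.
- At the time $\tau_r$ when it completes step 2, $h=\varphi_r-6n$. Levels are at most 7, so $\Phi\le\varphi_r$.

Hence $\Phi=\varphi_r$ at both times. All followers have level 0 at the first time and are at a peak at time $\tau_r$. Let $\tau_{T+1}$ be the end of $w$. There all levels are 1, so $\Phi=\varphi_{T+1}$. It follows that each follower passes at least one mark between $\tau_r$ and $\tau_{r+1}$. None is passed up to $\tau_1$, because $\varphi_1=0$.

Suppose that at time $\tau_{2j-1}$ each follower has passed exactly $2j-2$ marks. Up to $\tau_{2j+1}$ it passes at least the two marks of its $j$th letter, whose values sum to 6. Meanwhile $\Phi$ grows by at most $6n+1$. So each follower passes exactly these two marks, one in each of the two intervals. In the interval in which the leader has $\delta=2$, $\Phi$ grows by at most $2n+1$, so every follower's mark has value 2 there. Thus all components have the same $j$th letter, and a) follows by induction.

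At each time $\tau_r$, all components are therefore at the same positions as in the run $W(s)$. In case b), the number of entries at a component during an interval equals the number of its inputs minus the number of its predecessor's outputs. So $w$ and $W(s)$ have the same entries before $\tau_1$ and between consecutive times $\tau_r$. Each of these intervals has at most one entry, which proves b). ∎

For a simple element $E$ with terminals $a,b$, let $E^\circ$ be the model spanned by $E$ with the two extra interactions $\{a\}$ and $\{b\}$. We read these as the letters 0 and 1.

**Lemma 6.** One can compute nonerasing morphisms $\psi_i:\{0,1\}^*\to A_i^*$ for the components $i$ of $E$ such that the following are equivalent, for all words $s_i$ and $s$:

- some word $w$ over $E^\circ$ has $w|_i=\psi_i(s_i)$ for all $i$, and its extra interactions spell $s$;
- all $s_i$ equal $s$.

*Proof.* For a single component take $\psi_i(0)=a$ and $\psi_i(1)=b$.

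Let $E$ be a knot with ring $E_1\alpha_1\cdots E_m\alpha_m$. Regard each $E_h$ as one component with input $a_h$ and output $b_h$. We obtain a token network whose arcs form a cycle and whose entries $e_0,e_1$ are the two extra interactions. Let $W$ be given by Lemma 5. For $i$ in $E_h$, let $\psi_i(s)$ be the image of $W(s)|_h$ under the morphism that induction provides for $i$ and $E_h$.

Given $w$, delete the interactions inside the elements $E_h$. By induction, the projection of the remaining word to $h$ is $W(s_i)|_h$ for every $i$ in $E_h$. Lemma 5 shows that all $s_i$ equal $s$. Conversely, take $W(s)$ and interleave with it the inner interactions that induction provides for each $E_h$. ∎

So if each component $i$ of $E$ accepts $\psi_i(L_i)$, then $E$ acts as one component with two ports that accepts $\bigcap_iL_i$.

We reduce from Clique and from three further problems.

- **Binary intersection** asks whether $k$ finite automata over $\{0,1\}$ accept a common nonempty word. It is PSPACE-complete [6], and XNL-complete for the parameter $k$ [7]. Here XNL, which contains W[1], is the closure of nondeterministic space $f(k)\log N$ under parameterized reductions.
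- **Unary intersection** is the same problem over one letter. It is NP-complete [8]. It is also W[1]-hard. To find a $k$-clique on vertices $0,\dots,n-1$, take distinct primes $p_1,\dots,p_k\ge n$ of polynomial size. For each $i<j$, accept the numbers $x$ for which $(x\bmod p_i,\,x\bmod p_j)$ is an edge.
- **Binary constraint satisfaction on the $k\times k$ wall** is W[1]-hard in $k$ [9].

**Theorem 1.** Let $\mathcal C$ be recursively enumerable and monotone. If it contains patterns of unbounded size, then $\mathrm{Reach}(\mathcal C)$ is W[1]-hard.

*Proof.* One of the five kinds of pattern occurs in unbounded size. By enumeration we find a sufficiently large one, and we pass to the submodel formed by its edges. This submodel depends only on the parameter. If it has more components than we have automata, we repeat an automaton.

*Bus.* Reachability for a single interaction is unary intersection.

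*Line.* Let the unary automata accept the sets $S_i$ of positive numbers. Component $i$ accepts $\psi_i(\{(01)^x:x\in S_i\})$, with $\psi_i$ taken from its top-level element. By Lemma 6, all components of an element must choose the same $x$. Consecutive elements perform their common interaction equally often, so all elements choose the same $x$. Conversely, given a common $x$, perform the top-level interactions of the route in order, $x$ times over.

*Bundle.* By Lemma 6 we may treat the top-level elements as components. Oriented along the chain and the routes, they form a token network. Apply Lemma 5 with $e_0=e_1=\varepsilon$. Component $i$ of element $h$ accepts $\psi_i(W(L_i)|_h)$. The target is reachable iff the languages $L_i$ intersect.

*Fan.* We reduce from Clique on the vertices $1,\dots,n$. Use a port $p_{ij}$ of the center for every ordered pair of different indices $i,j\le k$. Each leaf accepts only the word of length $n$. For each $i$, the center guesses a vertex $v_i$ and performs every $p_{ij}$ exactly $v_i$ times. Then, for each $i<j$, it guesses an edge $(u,v)$ and performs $p_{ij}^{\,n-u}p_{ji}^{\,n-v}$. The leaves accept iff the guessed edges are the pairs $(v_i,v_j)$.

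*Mesh.* Let the constraint problem have domain $\{1,\dots,n\}$, and put $B=n+1$ and $M=B^7$. The *junctions* are the degree-three vertices of the wall that are components, and one component between the two probes of each branch. Deleting the junctions splits the wall into trees, the *zones*. Select one probe in each zone. Each zone shares junctions with at most six others. So we can give the zones colors $c\in\{0,\dots,6\}$ that differ at every junction.

Components of the wall other than junctions accept only words of length $M$. Hence each zone has a number $z$ such that its interactions are performed $z$ or $M-z$ times, according to parity. The selected probe enforces $z=vB^c$ for some $v\in\{1,\dots,n\}$. It does so by counting one of its two ports, or through its pendant component. The other pendant components accept everything.

The length of the word of a junction is a constant plus a sum of terms $\pm vB^c$, with fixed signs and different $c$. This length determines the values $v$ of the adjacent zones, so a junction can impose any relation on them. We let junctions of degree three impose equality, and junctions on branches impose the given constraints. All these languages are closed under permutation, so the order of interactions plays no role. All automata have polynomial size. ∎

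## 5 Fixed-Parameter Tractability of Reachability in Systems without Large Patterns

We turn reachability in the quotient into a counting problem, show that it has small solutions, and then show that the relevant part of it has bounded treewidth.

Call $x\in\mathbb N^{Int}$ a **solution** of a system if every component accepts some word in which each of its ports $p$ occurs $\sum_{\alpha\ni p}x_\alpha$ times.

We need Yeo's theorem [10]. It concerns nonempty edge-colored graphs in which every cycle has two consecutive edges of the same color. Such a graph $G$ has a vertex $z$ that is joined to each connected part of $G-z$ by edges of at most one color.

**Lemma 7.** In a system without proper cycles, the target is reachable iff there is a solution.

*Proof.* A run gives a solution. Conversely, let $x$ be a solution. We show by induction that for each nonempty $S\subseteq K$, some word with $x_\alpha$ occurrences of each $\alpha$ is accepted by all components of $S$. For $|S|=1$ this is clear.

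Let $|S|\ge2$. Apply Yeo's theorem, with labels as colors, to the subgraph of $H$ induced by $S$ and the interactions that meet $S$ at least twice. Take a connected part of this graph minus $z$ that contains a component. Let $Y$ be its set of components and $X=S\setminus Y$.

If $z$ is a component, then $z\in X$, and every interaction meeting both $X$ and $Y$ has the same single port of $z$ as its footprint on $X$. If $z$ is an interaction, its edges lead to different parts. Then $X\neq\emptyset$, and only $z$ can meet both sets. In both cases, the *crossing* interactions, which meet both $X$ and $Y$, all have the same footprint on $X$.

Take words $u$ for $X$ and $v$ for $Y$ by induction. Permute the crossing occurrences in $u$ into the order that they have in $v$. This changes no projection to a component of $X$. Delete from $u$ the interactions that miss $X$, and from $v$ those that miss $Y$. Interleave the two words, identifying their crossing occurrences, and append the interactions that miss $S$. ∎

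For the rest of this section, $IM$ contains no bus, fan, line or bundle of size $k$. By Lemmas 3, 4 and 7, we have to decide whether the quotient has a solution. Its blocks have $N^{O(1)}$ states and its proper paths have bounded length. We use the following observation twice.

$(*)$ *Let $X$ be a set of at most $r$ components. If $s$ interactions have pairwise different nonempty footprints on $X$, and we can choose pairwise different components outside $X$ that they meet, then $s<k^r$.*

Indeed, otherwise some component of $X$ has $k$ different ports in these interactions, which gives a fan.

The *support* of an interaction is the set of blocks that it meets. A *group* consists of all interactions with a given support. Two members of a group cannot differ on two blocks, as that would give a proper cycle. It follows that all members agree outside one block.

In the **reduced system**, each group becomes a single interaction. Its port on a block $R$ of its support is the *set* $F$ of footprints that its members have on $R$. The block may perform $F$ whenever it may perform a member of $F$.

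**Lemma 8.** The solutions of the reduced system are exactly the vectors obtained by summing solutions of the quotient over the groups. The reduced model has no proper cycle, its proper paths have bounded length, and each block has a bounded number of ports.

*Proof.* Summing clearly gives solutions. Conversely, take a reduced solution $y$ and an accepting path for each block. Each occurrence of a port $F$ on this path uses a footprint in $F$. Distribute these occurrences among the groups $J$ with port $F$, giving $y_J$ to each. The footprints that $J$ receives on the block where its members differ tell us how to split $y_J$ among its members.

Two different nonempty sets have different representatives, and any choice of one footprint from each port of a group is a member of the group. So proper paths and cycles lift to the quotient.

Finally, fix a block $R$. Take a maximal family of interactions with different nonempty footprints $f_1,\dots,f_s$ on $R$ that meet different further blocks $R_1,\dots,R_s$. By $(*)$, $s$ is bounded. By maximality, every group meeting $R$ has its support inside $\{R,R_1,\dots,R_s\}$, or its port on $R$ is a subset of $\{f_1,\dots,f_s\}$. So $R$ has at most $2^{s+1}$ ports. ∎

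**Lemma 9.** If the reduced system has a solution, then it has one whose entries are at most $N^{O(1)}$.

*Proof.* Take a solution $y$ with minimal sum, and an accepting path for each block. Let blocks have at most $S$ states and $d$ ports. Each path decomposes into simple cycles and a base path of length at most $S^2$ that visits the same states. Omitting any of the cycles leaves the counts of an accepting path. Let $z_c$ be the number of cycles whose vector of port counts is $c$. For each port $p$ we have
$$\sum_{J\ni p}y_J=b_p+\sum_c c(p)\,z_c,\qquad 0\le b_p\le S^2. \tag{1}$$

There are two kinds of variables, the $y_J$ and the $z_c$. Put $L=2S^2(S+1)^d|Int|$. If a variable in equation (1) for $p$ has value at least $Lt$, with $t\ge1$, then a variable of the other kind in this equation has value at least $t$.

Suppose that some $y_J$ is very large, and start with $V=\{y_J\}$. As long as the equation of some port $p$ contains variables of $V$ of only one kind, add a variable of the other kind from it, losing at most a factor $L$ in value.

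Each step pairs a group with a cycle of the block of $p$. It thus corresponds to an edge with label $p$ in the reduced incidence graph. No port is treated twice. These edges therefore form a connected graph of bounded degree in which all paths are proper. By Lemma 8 the number of steps is bounded.

Let $A$ be the matrix of (1), written with all variables on the left and restricted to the columns $V$. Each nonzero row of $A$ has entries of both signs. We claim that $Ag=0$ for some nonzero $g\ge0$.

If not, Gordan's theorem gives a vector $\lambda$ for which all entries of $\lambda^{\top}A$ are positive. From each variable $v$, go to a port $p$ with $\lambda_pA_{pv}>0$. From each such port, go to a variable $v'$ with $\lambda_pA_{pv'}<0$, which is of the other kind. This map has a cycle. The cycle yields a closed trail with pairwise different labels in the reduced incidence graph, and hence a proper cycle. This contradicts Lemma 8.

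By Cramer's rule, $g$ can be chosen integral with entries $S^{O(1)}$. It is positive on some $y$-variable, because cycles are nonempty. If $y_J$ exceeds a suitable polynomial, all variables in $V$ are large enough for us to subtract $g$. This contradicts minimality. ∎

**Lemma 10.** Let $U$ be a set of groups such that the blocks and $U$ induce a subgraph of bounded treewidth in the reduced incidence graph. Let values of the other groups be given. In polynomial time one can decide whether they extend to a solution with entries below a given bound $N^{O(1)}$.

*Proof.* For each block, tabulate the vectors of port counts, up to the relevant polynomial bound, of the words that it accepts. This is a search over pairs of a state and a vector of bounded dimension.

Then use dynamic programming over a tree decomposition, processing each edge once. For a bag, store the value of each group in it and, for each block in it, the port counts contributed so far. Check a block against its table when it leaves the bag. There are polynomially many records per bag. ∎

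To handle unbounded treewidth we enlarge the blocks slightly. For each block $R$, choose one interaction of $H_R$ for every footprint on $R$ that occurs among them, and call the chosen set $I_R$. Each member of $I_R$ has at least two ports in $R$. By Lemma 3a, any two ports of $R$ are joined by a chain in $R$ with interactions from $I_R$.

Consider the subgraph of $H$ that consists of all components and, for each $R$, of $I_R$ and its edges to $R$. Its connected parts are the **cores**. Contracting the blocks turns a core into a graph of bounded degree whose paths are all proper in the quotient. So cores have bounded size.

**Lemma 11.** Let two edges of $H$ enter a core from outside, and suppose that they do not both end in it at the same port. Then they are joined by a path through the core that contains a probe. If the probe needs a pendant component, this lies in the core and off the path.

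*Proof.* First let the edges end at different ports $p,q$ of one block. Follow a chain from $p$ to $q$, and inside each knot follow its ring from one terminal to the other. This walk leaves its first component through a port other than $p$ and never returns to it. After loops are removed, that component is a probe.

Otherwise take a shortest path in the core between the two ends. It contains an interaction that is an end of the path, or whose two neighbors on the path lie in different blocks. Within the core, this interaction has at least two neighbors in every block to which it is joined. As the path is shortest, one of these neighbors lies off the path. ∎

Let $\mathsf M$ be the 0/1-matrix with a column for each interaction outside the cores and a row for each pair $(C,f)$ of a core and a nonempty footprint on it. An entry is 1 if the interaction has footprint $f$ on $C$. For a set $I$ of columns, obtain the graph $Q_I$ from $H$ by deleting the other columns and contracting each core to a vertex.

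We use the grid theorem [11] and Korhonen's theorem [12]. The latter states that a graph of bounded degree and sufficiently large treewidth has a large subdivided wall, or the line graph of one, as an induced subgraph.

**Lemma 12.** If $IM$ also contains no mesh of size $k$, and the columns in $I$ are linearly independent, then $Q_I$ has bounded treewidth.

*Proof.* By independence, we can assign to the $\alpha\in I$ pairwise different rows $(C,f)$ in which they have entry 1. We call $C$ the *home* of $\alpha$.

Suppose that $Q_I$ has very large treewidth. Take a large subdivided wall in it, and add the edge from each interaction on the wall to its home. The interactions on the wall with home $C$ have different footprints on $C$. Each has a wall neighbor other than $C$, and each core is a wall neighbor of at most three of them. By $(*)$, their number is bounded, so the new graph has bounded degree.

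Subdividing the edges between cores makes this graph bipartite. By Korhonen's theorem it then has a large induced subdivided wall. Undoing the subdivision, we obtain a large wall $W$ in $Q_I$ such that the home of every interaction on $W$ is a neighbor in $W$ or lies outside $W$.

A *site* is a vertex of $W$ with two of its edges, where the vertex is

(i) an interaction that has degree three in $W$ or whose home lies outside $W$, or

(ii) a core at which the two edges can be lifted to edges of $H$ that satisfy the hypothesis of Lemma 11.

Every union $\Theta$ of two adjacent hexagons of $W$ contains a site. Suppose not. An edge between two cores has its interaction end in one of them, which would give a site. So $\Theta$ has no such edge. Every interaction on $\Theta$ has degree two, and its home is one of its neighbors. All interactions adjacent in $\Theta$ to the same core have the same footprint on it, so a core is the home of at most one of them. But $\Theta$ has one more interaction than it has cores, a contradiction.

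Since $W$ is large, it contains a subdivided $k\times k$ wall each of whose branches crosses two large subwalls, the *cells*. The cells are pairwise disjoint, and each meets only one branch. Choose a site in the middle of each cell. Each cell has many sites and each core is the home of boundedly many interactions on $W$. So we can choose the sites such that the homes outside $W$ used in case (i) are all different.

Reroute each branch within its cells along induced paths of $W$ through the chosen sites. Now lift this wall to $H$, replacing each core by a path or a subdivided claw inside it. At sites of type (ii), use Lemma 11. At sites of type (i), attach a pendant component from the third neighbor or from the home. The result is a mesh of size $k$, a contradiction. ∎

**Theorem 2.** Let $\mathcal C$ be a class of models that contain no pattern of size $k$, for some fixed $k$. Then $\mathrm{Reach}(\mathcal C)$ is decidable in time $f(|IM|)\cdot N^{O(1)}$ for a computable $f$. If the interaction graphs of $\mathcal C$ also have bounded treewidth, it is decidable in polynomial time.

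*Proof.* Simple rings have bounded size, so exhaustive search finds the blocks in polynomial time. The reduced system is then constructed in polynomial time. By Lemmas 7–9, it suffices to look for a reduced solution with polynomial entries.

Suppose that the interaction graph has bounded treewidth. Blocks are connected, so the interaction graph of the reduced model is a minor of it. The treewidth of an incidence graph exceeds that of the interaction graph by at most one. So Lemma 10 applies with $U$ the set of all groups.

In the general case, let $x$ be a solution of the quotient with polynomial entries. We may change its entries outside the cores to any nonnegative integers with the same image under $\mathsf M$. This preserves all footprint counts on blocks, and the entries stay polynomial. Choose the lexicographically least such $x$.

Put $\Delta=|Int|!$, and let $I$ be the set of columns $\alpha$ with $x_\alpha\ge\Delta$. Then $I$ is independent. Otherwise, by Cramer's rule, there is a nonzero integer vector $g$ in the kernel of $\mathsf M$, supported on $I$, with entries of absolute value at most $\Delta$. One of $x+g$ and $x-g$ would be lexicographically smaller than $x$.

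Let $U$ be the set of groups with a member in $I$ or in a core. By Lemma 12, $Q_I$ has bounded treewidth. Replacing each core in a tree decomposition by its blocks and interactions shows that $U$ satisfies the hypothesis of Lemma 10. All other groups have values below $|Int|\cdot\Delta$.

The algorithm tries all sets $U$ within this treewidth bound and all such small values for the other groups, and applies Lemma 10. The number of choices depends only on $|IM|$. ∎

**Remark 1.** Bounded treewidth is not necessary for fixed-parameter tractability. Models with binary interactions and one port per component contain no probes and no elements, whatever their interaction graph.

## 6 NP-membership and XNL-hardness of Reachability

Call two components *coupled* if they lie on a common simple ring. The **width** of a model is the size of the largest class of the equivalence generated by coupling. Every block lies within one such class.

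In two cases this notion is particularly simple.

- In an exclusive model, simple rings contain no knots, because a terminal of a knot would lie in two interactions. So they are just the cycles of $H$.
- In a tree-like model, a ring has only two top-level elements, and both of its top-level interactions lie on one edge of the forest. The two terminals of each element then belong to one component, so again there are no knots. Thus two components are coupled iff they share two interactions that use different ports on both sides.

**Theorem 3.** If $\mathcal C$ has bounded width, then $\mathrm{Reach}(\mathcal C)$ is in NP. If $\mathcal C$ is recursively enumerable, monotone and tree-like, and has unbounded width, then $\mathrm{Reach}(\mathcal C)$ is XNL-hard.

*Proof.* Guess a partition into parts of bounded size, and check that its quotient has no proper cycle. This check is polynomial: a vertex as in Yeo's theorem lies on no proper cycle, so we delete such vertices until the graph is empty. The blocks pass this test.

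Then guess a solution in binary. A shortest run gives one with polynomially many bits. For each part, also guess the multiplicities of the transitions on an accepting path, and verify them by flow conservation and connectivity, as in [13]. Lemma 7 gives correctness.

For hardness, a large tree of coupled pairs contains a long path or a large star. For each of its edges, keep two interactions that witness the coupling. Along a path, we can declare ports inputs and outputs, edge by edge, so that each edge gets one arc in each direction. In a star, some bipartition of the ports of the center achieves this for at least half of the edges, and we drop the others.

In both cases we obtain a large token network. Lemma 5a reduces binary intersection to it, with component $i$ accepting $W(L_i)|_i$. ∎

Without shared ports no closure assumption is needed.

**Theorem 4.** Let $\mathcal C$ be a recursively enumerable class of exclusive models.

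a) If the connected parts of its interaction graphs have bounded size, then $\mathrm{Reach}(\mathcal C)$ is in P.

b) If they do not, but the width is bounded, then $\mathrm{Reach}(\mathcal C)$ is in NP and W[1]-hard.

c) If the width is unbounded, then $\mathrm{Reach}(\mathcal C)$ is XNL-hard.

In case b) the problem is NP-complete if a member with a connected part of at least $k$ components can be constructed in time polynomial in $k$. In case c) it is PSPACE-complete if a member of width at least $k$ can be constructed in such time.

*Proof.* For a), explore each connected part separately. The upper bounds come from Theorem 3 and [2]. In the two reductions below, all components not mentioned accept every word.

For b), let $u$ list every interaction once. Component $i$ of a large connected part accepts the words $(u^x)|_i$ with $x\in S_i$. Since the model is exclusive, components that share an interaction must choose the same $x$. This encodes unary intersection.

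For c), let $R$ be a large class. For each ordered pair $(i,j)$ of coupled components in $R$, fix a cycle $C_1,\alpha_1,\dots,C_m,\alpha_m$ with $C_1=i$ and $C_l=j$, and put $\alpha_0=\alpha_m$. Choose two permutations of $Int$:

- $u^0_{ij}$ contains $\alpha_1,\dots,\alpha_m$ in this order;
- $u^1_{ij}$ contains $\alpha_l,\dots,\alpha_m,\alpha_1,\dots,\alpha_{l-1}$ in this order.

Let $U$ be the morphism that sends $b\in\{0,1\}$ to the concatenation of all $u^b_{ij}$, in a fixed order of the pairs. Component $i\in R$ accepts $U(L_i)|_i$. A common word $s$ of the languages $L_i$ gives the run $U(s)$.

Conversely, let $w|_i=U(s_i)|_i$ for all $i\in R$. By exclusivity all $s_i$ have the same length, and the $r$th occurrence of an interaction in $w$ belongs to the $r$th permutation for each of its participants in $R$.

Suppose that at some position $s_i$ has the letter 1 and $s_j$ has the letter 0, where $i,j$ are coupled. Consider the permutation for $(i,j)$ at this position. In $u^0_{ij}$, $\alpha_{h-1}$ precedes $\alpha_h$ for all $h\neq1$, and in $u^1_{ij}$ it does so for all $h\ne l$. So every $C_h$ performs $\alpha_{h-1}$ before $\alpha_h$, which is impossible on a cycle. Hence all $s_i$ are equal.

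Both reductions run in polynomial time once the model is given. ∎

**Remark 2.** The examples in the introduction now follow. The clients with one two-port server form a token network, so Lemma 5 gives PSPACE-hardness. The clients with two one-port servers fall under Theorem 2. The line and the cycle with one interaction per link are exclusive, and fall under cases b) and c) of Theorem 4.

## 7 Conclusion and Related Work

For recursively enumerable monotone classes, and unless FPT = W[1], glue code avoids state space explosion exactly when it excludes large buses, fans, lines, bundles and meshes. For such classes of bounded treewidth, the same condition characterizes polynomial time. Two questions remain open. For unbounded treewidth we characterize fixed-parameter tractability but not polynomial time. With shared ports, we locate the boundary of NP only for tree-like classes.

The closest work is [1], which proves hardness for linear and star-like systems, and [3], which shows that verification of synchronized products is parameterized-hard in the number of components when the synchronization structure is not restricted to a given class. We know of no earlier classification by interaction models. The form of our statements follows Grohe's theorem for constraint satisfaction [9]. Chen and Giménez [14] characterize tractable causal graphs in planning by a condition like that of Theorem 4a. Wrochna [15] gives a dichotomy by treedepth for a reconfiguration problem with a fixed alphabet. Heußner et al. [16] classify communication topologies of pushdown systems by decidability. Petrucci and Knapik [17] reduce tree-shaped networks under a restriction on the local behaviors.

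Several ideas come from elsewhere. Censor-Hillel et al. [18] showed that pulses without content support general computation in asynchronous networks exactly when the network is 2-edge-connected. Theorem 4 is an analogue for synchronizing automata. In their setting a node knows on which link a pulse arrives, which is the information that shared ports hide and that Lemma 5 does without. The cancellation step in Theorem 2 extends the cycle cancellation that Gutin et al. [19] use for general factors, and they also encode several values as digits of one sum. The flow description of letter counts used in Theorem 3 is that of Esparza [13].

## References

1. M. Majster-Cederbaum, N. Semmelrock. Reachability in cooperating systems with architectural constraints is PSPACE-complete. GRAPHITE 2013. arXiv:1312.7615.
2. M. Majster-Cederbaum, C. Minnameier. Everything is PSPACE-complete in interaction systems. ICTAC 2008.
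3. S. Demri, F. Laroussinie, Ph. Schnoebelen. A parametric analysis of the state-explosion problem in model checking. J. Comput. Syst. Sci. 72, 2006.
4. G. Gössler, J. Sifakis. Composition for component-based modeling. Sci. Comput. Program. 55, 2005.
5. P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc. 35, 1960.
6. D. Kozen. Lower bounds for natural proof systems. FOCS 1977.
7. M. Wehar. Hardness results for intersection non-emptiness. ICALP 2014.
8. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.
9. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54, 2007.
10. A. Yeo. A note on alternating cycles in edge-coloured graphs. J. Combin. Theory Ser. B 69, 1997.
11. N. Robertson, P. Seymour. Graph minors V: Excluding a planar graph. J. Combin. Theory Ser. B 41, 1986.
12. T. Korhonen. Grid induced minor theorem for graphs of small degree. J. Combin. Theory Ser. B 160, 2023. arXiv:2203.13233, Corollary 1.
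13. J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. Fundam. Inform. 31, 1997.
14. H. Chen, O. Giménez. Causal graphs and structurally restricted planning. J. Comput. Syst. Sci. 76, 2010.
15. M. Wrochna. Reconfiguration in bounded bandwidth and treedepth. arXiv:1405.0847.
16. A. Heußner, J. Leroux, A. Muscholl, G. Sutre. Reachability analysis of communicating pushdown systems. Log. Methods Comput. Sci. 8(3), 2012.
17. L. Petrucci, M. Knapik. Modular analysis of tree-topology models. arXiv:2012.04739.
18. K. Censor-Hillel, S. Cohen, R. Gelles, G. Sela. Distributed computations in fully-defective networks. PODC 2022. arXiv:2205.11148.
19. G. Gutin, E. J. Kim, A. Soleimanfallah, S. Szeider, A. Yeo. Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. arXiv:1106.3527.
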